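# Distributed Linear Bandits with Nonlinear Welfare: How Long Must a Client Stay?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed linear bandit model of Li, Zhou, and Ji, a server acts on a whole population and learns from sampled clients, who stay as long as they are needed. We ask how long a client must stay when the server maximizes an average utility $\mathbb E\,\phi(\langle\theta_u,x\rangle)$ instead of the average reward. Suppose that each of $N$ clients stays for $m\le d$ rounds and that $\phi$ is a polynomial of degree $r\le m$. We show that the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\ d^r/m^{r-1}+T\sqrt{(d/m)^r/N}\Big\}\Big),$$
so no number of clients makes up for short stays. We also determine the regret under central, robust shuffle, and local differential privacy. In terms of the number of clients needed, these models turn a stay of $m$ rounds into a stay of $m$, $\sqrt m$, and $1$ rounds, respectively. For Lipschitz utilities and polynomially many clients, the minimax regret is of order $T\sqrt{\log(1+d/m)/\log T}$ over a wide range of $m$. Central privacy preserves this rate, while shuffle and local privacy remove the entire benefit of longer stays.

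## 1 Introduction

Li, Zhou, and Ji [LZJ22] study a server, such as a cellular base station, whose action $x\in\mathbb R^d$ gives each user $u$ a mean reward $\langle\theta_u,x\rangle$. The server maximizes the population average using reports from about $T^\alpha$ sampled clients. Their algorithm has regret $\tilde O(\sqrt{dT}+T^{1-\alpha/2})$, and central or shuffle differential privacy (DP) adds only a lower-order term.

Their clients remain for a whole phase, which can last a constant fraction of the horizon. For the average reward, this is a convenience. As they observe, one can instead use a new client in each round and treat heterogeneity as noise.

Operators, however, often care about how rewards are distributed. They may penalize dispersion, or give no credit for throughput above a target. Such goals have the form $\mathbb E\,\phi(\langle\theta_u,x\rangle)$ for a nonlinear utility $\phi$. The variation among users is then part of what must be learned, and it matters which actions were experienced by the *same* client. Calling the number of rounds that a client stays her *tenure*, we ask:

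*How does the optimal regret depend on tenure, and how much of the value of tenure survives privacy protection?*

**Table 1.** Summary of results for $N$ clients of tenure $m$, with $\bar m=\min\{m,d\}$ and $Q=(d/\bar m)^r$.

| Model | Regret, degree $r$¹ | Clients needed² | Regret, Lipschitz³ |
|---|---|---|---|
| Non-private | $R_0=\bar mQ+T\sqrt{Q/N}$ | $(d/\bar m)^r$ | $T\sqrt{\log(1+d/m)/\log T}$ |
| Central | $R_0+TQ/(N\epsilon)$ | $(d/\bar m)^r$ | $T\sqrt{\log(1+d/m)/\log T}$ |
| Robust shuffle | $R_0+T(d/\sqrt{\bar m})^r/(N\epsilon)$ | $(d/\sqrt{\bar m})^r$ | $T\sqrt{\log d/\log T}$ |
| Local | $R_0+Td^{r/2}/(\epsilon\sqrt N)$ | $d^r$ | $T\sqrt{\log d/\log T}$ |

¹ Capped at $T$ and tight up to logarithms (Corollary 5.3). ² For a small constant regret per round, at constant $\epsilon$ and over a long horizon. ³ In the regime of Theorem 5.4.

Our contributions are as follows.

- We design one algorithm, *differentially private rotating panels* (DP-RP), for every finite action set and all four models. For polynomial utilities, we prove that it is minimax optimal in $d,m,N,T$, and $\epsilon$, up to logarithms.
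- We show that polynomials are the only tractable utilities under short tenure. For every other utility, tenure $d^{1-\gamma}$ forces linear regret over any horizon polynomial in $d$, even with unlimited clients.
- We determine the minimax regret for Lipschitz utilities. With unrestricted tenure, the non-private bound of [LZJ22] extends to all of them. Under shuffle privacy, regret can be linear at every tenure.

## 2 System Model and Problem Formulation

We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\mathrm{TV}$ is total variation distance.

### 2.1 Global Welfare Maximization

The server knows a set $\mathcal D$ of at most $k$ actions in the unit ball of $\mathbb R^d$. Users have i.i.d. parameters $\theta_u=\theta^*+\xi_u$ with an unknown law. We assume $\|\theta^*\|\le1$ and $\mathbb E e^{\langle v,\xi_u\rangle}\le e^{\|v\|^2/2}$ for all $v$. In particular,
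$$(\mathbb E|\langle\theta_u,v\rangle|^p)^{1/p}\le C\sqrt p\,\|v\|\qquad(p\ge1).\tag{1}$$
When the server plays $x_t$, user $u$ observes $\langle\theta_u,x_t\rangle+\eta_{u,t}$, with independent standard Gaussian noise.

The utility $\phi:\mathbb R\to\mathbb R$ is known, continuous, and of at most exponential growth. Welfare and regret are
$$W(x)=\mathbb E\,\phi(\langle\theta_u,x\rangle),\qquad R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D}W(x)-W(x_t)\Big).$$
Adding a constant to $\phi$ does not change regret, so we may assume $\phi(0)=0$. The choice $\phi(t)=t$ is the objective of [LZJ22].

### 2.2 Private Feedback with Limited Tenure

**Clients.** After any round, the server may poll batches of new clients, up to $N$ clients in total. It assigns each client a *window* of at most $m$ consecutive past rounds. She reports once, using only her rewards in that window. Our algorithms fix each window before it begins, while our lower bounds let the server choose windows in hindsight.

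**Data privacy.** Let $0<\epsilon<1$ and $0<\delta\le1/(100N)$. A client's *record* lists her reward for every round and action, and the $i$-th client polled holds the $i$-th record. A map $M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[M(z)\in E]\le e^\epsilon\,\mathbb P[M(z')\in E]+\delta$$
for every event $E$ and all inputs $z,z'$ that differ in one record. We consider three models.

- *Central.* The sequence of actions and windows is $(\epsilon,\delta)$-DP.
- *Local.* Given the server's history, each report is $(\epsilon,\delta)$-DP.
- *Shuffle.* The server receives the messages of each batch in random order. Given its history, the shuffled messages of any subset containing at least half of the batch are $(\epsilon,\delta)$-DP.

The last definition is the robust one of [BCJM21], which tolerates dropouts (see Section 6).

For a given model, $R^*(\phi)$ denotes the minimax expected regret over all action sets and populations above.

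## 3 Algorithm Design

Throughout this section, $\phi(t)=\sum_{j=1}^ra_jt^j$, $A=\sum_j|a_j|$, and $\bar m=\min\{m,d\}\ge r$.

### 3.1 Key Challenges

There are three difficulties.

(a) A client with $m<d$ cannot evaluate her own utility for most actions.

(b) Concurrent clients see the same actions, so each new combination of actions costs rounds.

(c) A client's rewards for different actions are correlated in an unknown way, which can inflate the variance of an extrapolation.

**Main ideas.** We express every action through $O(d)$ reference actions and split these into $G$ groups. The $r$-th power of a sum over groups expands into products of only $r$ groups, and each product fits in one window, which resolves (a). Visiting all $G^r$ tuples of groups gives an exactly unbiased estimate after few rounds, which resolves (b). Randomizing the groups resolves (c).

The reference actions form a volumetric spanner [HK16, BMV23].

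**Lemma 3.1.** *For every finite nonempty $\mathcal A\subset\mathbb R^d$ and integer $h\ge2d$, there are $b_1,\dots,b_h\in\mathcal A$, possibly repeated, such that each $x\in\mathcal A$ can be written as $\sum_iw_i(x)b_i$ with $\sum_iw_i(x)^2\le2d/h$.*

### 3.2 Differentially Private Rotating Panels (DP-RP)

Let $K$ be the least odd integer that is at least $8\log(kT)$, and set
$$\ell=\lfloor\bar m/r\rfloor,\qquad G=\lceil2d/\ell\rceil,\qquad n=\lfloor N/(KG^r)\rfloor.$$
Then $2d\le G\ell\le3d$ and $G\le6rd/\bar m$. If $n=0$, the server plays a fixed action. Otherwise it runs Algorithm 1, stopping at round $T$.

> **Algorithm 1 (DP-RP).**
>
> 1. Apply Lemma 3.1 to $\mathcal D$ with $h=G\ell$. Index the actions and weights as $b_{i,g}$ and $w_{i,g}(x)$, for $i\in[\ell]$ and $g\in\mathbb Z_G$.
> 2. For each repetition $\kappa\in[K]$:
>    - Draw independent uniform shifts $\pi_{j,i}\in\mathbb Z_G$, for $j\in[r]$ and $i\in[\ell]$.
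>    - For each $(g_1,\dots,g_r)\in\mathbb Z_G^r$, recruit a batch of $n$ new clients. During their window, play $b_{i,g_j+\pi_{j,i}}$ once for each pair $(j,i)$.
>    - A client with rewards $Y_{j,i}$ has score $\Phi(x)=\sum_{j=1}^ra_jz_1(x)\cdots z_j(x)$, where $z_j(x)=G\sum_{i}w_{i,g_j+\pi_{j,i}}(x)Y_{j,i}$.
>    - Let $\hat W_\kappa(x)$ be the average score in this repetition.
> 3. Let $\hat W(x)=\operatorname{median}_\kappa\hat W_\kappa(x)$. Play a maximizer of $\hat W$ in all remaining rounds.

## 4 DP-RP under Different DP Models

Put $\Lambda=\log(kdT/\delta)$ and $B=C_0\sqrt\Lambda$ for a large absolute constant $C_0$.

### 4.1 The Central Model

The server clips each $z_j(x)$ to $[-GB^2,GB^2]$. In Step 3 it uses the exponential mechanism [MT07]. That is, it draws $x$ with probability proportional to $\exp(\epsilon\hat W(x)/(2\Delta_c))$, where $\Delta_c=2AB^{2r}/n$.

### 4.2 The Local Model

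A client clips her rewards to $[-B,B]$, obtaining vectors $\bar Y_1,\dots,\bar Y_r\in\mathbb R^\ell$. She forms
$$F=(\bar Y_1\otimes\cdots\otimes\bar Y_j)_{j\in[r]},\qquad\|F\|\le L:=\sqrt r\,(B^2\ell)^{r/2}.$$
She reports $F$ plus Gaussian noise of standard deviation $2L\sqrt{2\log(1.25/\delta)}/\epsilon$ in each coordinate. Every score is linear in $F$, so the server computes $\hat W_\kappa$ from the noisy batch averages.

### 4.3 The Shuffle Model

Each batch sums its vectors $F$ with the protocol of [CJMP22, Theorem 3.2], whose error is analyzed coordinatewise in [LZJ22]. Suppose the protocol is calibrated for $n'$ vectors in $\mathbb R^D$ of norm at most $L$. Then the shuffled messages of $n'$ clients are $(\epsilon,\delta)$-DP. Each client contributes to each coordinate of the sum an independent centered error of variance $O(L^2\log^2(D/\delta)/(n'\epsilon^2))$. We calibrate it for $n'=\lceil n/2\rceil$.

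**Theorem 4.1.** *Each version of DP-RP is $(\epsilon,\delta)$-private in its model.*

## 5 Main Results

Let $Q=(d/\bar m)^r$ and define
$$\Psi_r=\bar mQ+T\sqrt{Q/N}+T\Pi_r,\qquad
\Pi_r=\begin{cases}0&\text{non-private},\\ Q/(N\epsilon)&\text{central},\\ (d/\sqrt{\bar m})^r/(N\epsilon)&\text{shuffle},\\ d^{r/2}/(\epsilon\sqrt N)&\text{local}.\end{cases}$$

**Theorem 5.1 (Upper bound).** *Let $\phi(t)=\sum_{j=1}^ra_jt^j$ and $\bar m\ge r$. In each model, DP-RP satisfies*
$$\mathbb E R(T)\le A(r\Lambda)^{Cr}\min\{T,\Psi_r\}.$$

The lower bound applies to every utility through its $r$-th finite differences. For independent uniform signs $\zeta_j$, let
$$\Gamma_r(\phi)=\max_{|b|\le1/2,\ 0\le h\le1/(2\sqrt r)}\Big|\mathbb E\Big[\zeta_1\cdots\zeta_r\,\phi\Big(b+h\sum_{j=1}^r\zeta_j\Big)\Big]\Big|.$$

**Theorem 5.2 (Lower bound).** *Let $r\ge1$, $d\ge3r$, and $k\ge d^r$. In each model,*
$$R^*(\phi)\ge c\,\Gamma_r(\phi)\min\{T,(2r)^{-r-1}\Psi_r\}.$$

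*Proof sketch.* User parameters are random signs with one slightly biased parity of $r$ coordinates. The action supported on these coordinates is best. A window that misses any one of them carries no information about the bias, and only about a $1/Q$ fraction of the candidates fit in one window. Appendix C gives the proof.

**Corollary 5.3.**

(a) *Let $\phi$ be a fixed polynomial of degree exactly $r\ge1$. If $m\ge r$, $d\ge3r$, and $k\ge d^r$, then in each model $R^*(\phi)$ equals $\min\{T,\Psi_r\}$ up to powers of $\Lambda$ and constants depending on $\phi$.*

(b) *Suppose that $\phi$ is not a polynomial on $(-1/2,1/2)$. Fix $a,\gamma>0$ and an integer $r\ge\max\{a/\gamma,2a\}$. If $d\ge3r$ and $k\ge d^r$, then $R^*(\phi)=\Omega_{\phi,r}(T)$ in both of the following cases:*

- *$T\le d^a$ and $m\le d^{1-\gamma}$, in any model and for any $N$;*
- *$N\le d^a$, in the shuffle or local model and for any $m$ and $T$.*

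Next, let $R^*_{\rm Lip}$ be the supremum of $R^*(\phi)$ over nondecreasing $1$-Lipschitz utilities. We use the client budget of [LZJ22].

**Theorem 5.4 (Lipschitz utilities).** *Fix $\alpha\in(0,1]$ and $\epsilon$. Let $T$ be sufficiently large, $N=\lceil T^\alpha\rceil$, and $\delta=T^{-2}$. Suppose that*
$$\log^3T\le d\le T,\qquad\log^2T\le\log k\le\log^3T,\qquad\log T\le m\le T^{\alpha/2}.$$
*The following hold with constants depending only on $\alpha$ and $\epsilon$.*

(a) *In the non-private and central models, if $m\le d/\log^2T$ or $m\ge2d$, then*
$$R^*_{\rm Lip}=\Theta\Big(T\sqrt{\log(1+d/m)/\log T}\Big).$$
*For the remaining $m$, this formula holds up to a factor $O(\sqrt{\log\log T})$.*

(b) *In the shuffle and local models, $R^*_{\rm Lip}=\Theta\big(T\sqrt{\log d/\log T}\big)$.*

Our last result allows tenure up to the whole horizon. Its lower bound uses one fixed concave utility, the reward capped at a target.

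**Theorem 5.5 (Long tenure).** *Let $2d\le m\le T$ and $N\ge2$. Without privacy, every $1$-Lipschitz $\phi$ satisfies*
$$R^*(\phi)\le C\Big(T\sqrt{d/m}+T\sqrt{\log(kT)/N}\Big).$$
*If $k\ge16mN$ and $d\ge C\log(2mN)$, then $\phi(t)=\min\{t,0\}$ satisfies*
$$R^*(\phi)\ge c\Big(\frac{T\sqrt{d/m}}{\log(2N)}+\frac T{\sqrt N}\Big).$$

**Remark 5.6 (Tenure versus number of clients).** The term $\bar mQ$ does not depend on $N$. It counts the rounds needed to show all relevant combinations of actions within windows of length $m$. For Lipschitz utilities and $m\ge2d$, Theorem 5.4 says that the regret depends on $m$ and $\log T\asymp\log N$ through their product. Tenure is thus exponentially more valuable than the number of clients.

**Remark 5.7 (The $\sqrt{dT}$ term).** At $m=T$ and $N=T^\alpha$, Theorem 5.5 gives the rate $\tilde O(\sqrt{dT}+T^{1-\alpha/2})$ of [LZJ22] for every Lipschitz utility. For the mean, Theorem 5.1 replaces $\sqrt{dT}$ by $d$. For the capped reward, the $\sqrt{dT}$ term is necessary up to a factor $\log(2N)$.

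## 6 Discussion

**When privacy is free.** The central privacy term is at most the sampling term once $N\ge Q/\epsilon^2$. At constant $\epsilon$, this is as soon as learning is possible. The shuffle term is at most the sampling term only when $N\ge d^r/\epsilon^2$, at which point local privacy already permits learning. The agreement between the central and shuffle models in [LZJ22] therefore needs more clients as the degree grows. For a nonpolynomial Lipschitz utility, it fails at every client budget polynomial in $d$.

**The role of robustness.** Our shuffle definition is stronger than the one stated in [LZJ22], although their protocol meets it after the recalibration in Section 4.3. Some such requirement is necessary for a separation. Without robustness or efficiency constraints, shuffling can simulate central mechanisms [BEGI25].

## 7 Related Work

**Bandits with population feedback.** The kernelized extension [LZJ23] allows rewards that are nonlinear in the action, but it still maximizes their mean. Nonlinear welfare has been studied for a fixed group of agents observed throughout [HMS21], and for expected rewards across rounds under privacy [SPR25]. These works do not vary tenure.

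**Partial observation.** Learning from a few attributes per example goes back to [BD98]. Azizyan, Krishnamurthy, and Singh [AKS18] show that $m$ random measurements per sample reduce the effective sample size for covariance estimation by a factor $(m/d)^2$. This is the counterpart of our sampling term for $r=2$. They draw a fresh random projection for each sample, whereas our clients share actions from a prescribed set. Estimating a polynomial by products of independent estimates is a known device [CSS11].

**Populations of parameters.** Econometric work studies identification and estimation of random-coefficient distributions in panels [AB12], including moments when there are fewer observations than coefficients [BP26]. For $N$ coins tossed $m$ times each, [TKV17, VKVK19] obtain optimal Wasserstein rates, including $1/\sqrt{m\log N}$. That rate is the scalar counterpart of Theorem 5.4(a) for long tenure, and we follow these works in using polynomial approximation. We also use band-limited deconvolution [CH88] and the hidden-direction construction of [DKS17].

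**Privacy lower bounds.** With fully observed records, sparse parities need about $d^r$ users in the noninteractive local model [ENU20] and $d^{r/2}$ users in the robust shuffle model [CU21]. Our shuffle proof adapts the hybrid and dilution arguments of [CU21] to adaptively chosen windows. It gives the larger bound $(d/\sqrt m)^r$ for $m<d$, which DP-RP matches.

## 8 Conclusion

For nonlinear welfare, tenure is a resource that additional clients cannot replace, and the three privacy models preserve very different amounts of it. Two questions remain open. The first is to remove the $\sqrt{\log\log T}$ factor for $d/\log^2T<m<2d$. The second is to find the optimal regret for a given action set, since our lower bounds concern the worst one.

## A Proofs for Sections 3 and 4

**Proof of Lemma 3.1.** This is the exchange argument of [BMV23]. Working in the span of $\mathcal A$, we may assume that $\mathcal A$ spans $\mathbb R^d$. Choose $b_1,\dots,b_h$ to maximize $\det V$, where $V=\sum_ib_ib_i^\top$.

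Fix $x\in\mathcal A$, and put $w_i=b_i^\top V^{-1}x$ and $\tau=x^\top V^{-1}x$. Then $\sum_iw_ib_i=x$ and $\sum_iw_i^2=\tau$. Replacing $b_i$ by $x$ multiplies the determinant by
$$(1-b_i^\top V^{-1}b_i)(1+\tau)+w_i^2\le1.$$
Summing over $i$ gives $(h-d)(1+\tau)+\tau\le h$. Hence $\tau\le d/(h-d+1)\le2d/h$. ∎

**Proof of Theorem 4.1.** The exploration schedule is independent of the records, and each client is used once.

In the central model, a clipped score has magnitude at most $A(GB^2)^r$. One record therefore changes each $\hat W_\kappa(x)$, and so their median, by at most $\Delta_c$. The exponential mechanism is then $\epsilon$-DP.

The local version is the Gaussian mechanism with sensitivity $2L$ [DR14, Theorem A.1].

In the shuffle model, a subset containing at least half of a batch has at least $n'$ members. Choose $n'$ of them, including the one whose record changes. Their shuffled messages are DP, and adding the other messages is post-processing. ∎

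## B Proof of Theorem 5.1

By (1), one round costs at most $A(Cr)^{r/2}$. This proves the bound with $T$ in the minimum. It also settles the case $n=0$, where $N<KG^r\le(r\Lambda)^{Cr}Q$.

Assume $n\ge1$, so that
$$1/n\le2KG^r/N\le(r\Lambda)^{Cr}Q/N.\tag{2}$$
Fix an action $x$ and a repetition $\kappa$.

**1) Sampling error.** First ignore clipping and privacy noise. Put
$$v_j=G\sum_iw_{i,g_j+\pi_{j,i}}\,b_{i,g_j+\pi_{j,i}},\qquad\tau_j=G^2\sum_iw_{i,g_j+\pi_{j,i}}^2.$$
Given the shifts and $\theta_u$, the variables $z_j$ are independent with laws $\mathcal N(\langle\theta_u,v_j\rangle,\tau_j)$. For any shifts, the average of $v_j$ over $g_j$ is $x$. Averaging over all tuples shows that $\hat W_\kappa(x)$ is unbiased for $W(x)$, conditionally on the shifts.

Now fix a tuple and let the shifts be random. The vector $v_j$ is a sum of independent vectors and has mean $x$. Since $\sum_{i,g} w_{i,g}^2\le1$, we get $\mathbb E\|v_j\|^2\le1+G$ and $\mathbb E\tau_j\le G$. By Hölder's inequality, (1), and independence of the shifts for different $j$,
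$$\mathbb E[z_1^2\cdots z_j^2]\le(Cr)^j\prod_{i\le j}\mathbb E[\|v_i\|^2+\tau_i]\le(CrG)^j.$$
Thus $\mathbb E\Phi(x)^2\le A^2(CrG)^r$. The $nG^r$ scores are independent given the shifts, so
$$\mathbb E(\hat W_\kappa(x)-W(x))^2\le A^2(Cr)^r/n.$$

**2) Clipping.** Recall that $\Lambda\ge\log(100Nd)$. With probability at least $1-1/(24N)$, a client's observed rewards are at most $B$ in magnitude, as are her mean rewards at $x$ and at all reference actions.

Condition on any $\theta_u$ that satisfies these bounds on the means. Then $z_j/G$ is a sum of independent terms and has mean $\langle\theta_u,x\rangle/G$. After centering, its $i$-th term is $CB\max_g|w_{i,g}|$-sub-Gaussian, so the centered sum is $CB$-sub-Gaussian. For large $C_0$, this gives $\mathbb P(|z_j|>GB^2)\le1/(24Nr)$.

By a union bound, clipping affects $\hat W_\kappa(x)$ with probability at most $1/12$.

**3) Privacy noise.** In the local and shuffle models, $\hat W_\kappa(x)$ is linear in the batch averages of $F$. The sum of its squared coefficients, over all batches and coordinates, is
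$$\sum_{j=1}^ra_j^2\,G^{2j-2r}G^{r-j}\Big(\sum_{i,g}w_{i,g}^2\Big)^j\le A^2.$$
Given the data, the errors in these coordinates are independent and centered. If their variances are at most $\nu^2$, they add variance at most $A^2\nu^2$. By Section 4, we can take
$$\nu=\frac{CL\sqrt\Lambda}{\epsilon\sqrt n}\quad\text{(local)},\qquad\nu=\frac{CLr\Lambda}{\epsilon n}\quad\text{(shuffle)}.$$
Set $\nu=0$ in the other two models. By (2) and $\ell\le\bar m$, we always have $\nu\le(r\Lambda)^{Cr}\Pi_r$.

**4) Total regret.** By Steps 1–3 and Chebyshev's inequality, with probability at least $3/4$,
$$|\hat W_\kappa(x)-W(x)|\le\rho:=\sqrt{12}\,A\big((Cr)^{r/2}/\sqrt n+\nu\big).$$
The repetitions are independent. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-K/8}\le1/(kT)$. All medians are therefore $\rho$-accurate with probability at least $1-1/T$, and then a maximizer has gap at most $2\rho$.

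In the central model, the exponential mechanism loses at most a further $2\Delta_c(1+\log k)/\epsilon$ in expectation [DR14, Section 3.4]. By (2), this is at most $A(r\Lambda)^{Cr}\Pi_r$.

Exploration lasts at most $KG^r\bar m\le(r\Lambda)^{Cr}\bar mQ$ rounds. Adding these contributions proves the theorem. ∎

## C Proofs of Theorem 5.2 and Corollary 5.3

### C.1 The Hard Instances

Let $q=\lfloor(d-1)/r\rfloor\ge\max\{2,d/(2r)\}$. Take orthonormal vectors $e_0$ and $e_{j,i}$, for $j\in[r]$ and $i\in[q]$. The $k_0=q^r$ actions are
$$x_S=\frac{e_0}{\sqrt2}+\frac1{\sqrt{2r}}\sum_je_{j,S_j},\qquad S\in[q]^r.$$
Let $(b,h)$ attain $\Gamma=\Gamma_r(\phi)$. A user with signs $\zeta\in\{\pm1\}^{r\times q}$ has parameter
$$\theta=\sqrt2\,b\,e_0+h\sqrt{2r}\sum_{j,i}\zeta_{j,i}e_{j,i},$$
so that $\langle\theta,x_S\rangle=b+h\sum_j\zeta_{j,S_j}$.

Let $P_0$ be the uniform law on signs. Put $\chi_S=\pm\prod_j\zeta_{j,S_j}$, with the sign chosen so that $\mathbb E_0[\chi_S\,\phi(\langle\theta,x_S\rangle)]=\Gamma$. For $0<\Delta\le1/7$, let $P_S$ have density $1+\Delta\chi_S$ with respect to $P_0$.

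These populations are admissible. For $r\ge2$, the signs are centered and
$$\mathbb E_Se^{\langle v,\zeta\rangle}=\Big(1\pm\Delta\prod_j\tanh v_{j,S_j}\Big)\prod_{j,i}\cosh v_{j,i}\le e^{\|v\|^2},$$
which suffices because $h\sqrt{2r}\le1/\sqrt2$. For $r=1$, the signs are independent, Hoeffding's lemma applies, and $\|\mathbb E\theta\|\le1$.

Under $P_S$, the welfare of $x_S$ exceeds that of every other action by exactly $\Delta\Gamma$. Let $\overline{\mathrm{TV}}$ be the average over $S$ of the distance between the laws of the action sequence under $P_S$ and $P_0$. Under $P_0$, a uniformly chosen $x_S$ is played $T/k_0$ times on average. Therefore
$$\overline{\mathrm{TV}}\le\tfrac14\quad\Longrightarrow\quad\max_S\mathbb E_SR(T)\ge\Delta\Gamma T\Big(1-\frac1{k_0}-\frac14\Big)\ge\frac{\Delta\Gamma T}4.\tag{3}$$

A window *covers* $S$ if each $e_{j,S_j}$ occurs in one of its actions. If it does not, its rewards have the same law under $P_S$ and $P_0$. A window covers at most $\bar m^r=pk_0$ indices, where
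$$p=(\bar m/q)^r\le(2r)^r/Q.$$

### C.2 The Non-Private Terms

Both bounds in this subsection apply in every model.

**Exploration.** Take $\Delta=1/7$, and slide a window of length $m$ along the actions. An index covered for the first time shares a coordinate with the newest action. Each round therefore covers at most $r\bar m^{r-1}$ new indices, and the first round covers only one. At least half of the indices remain uncovered through round
$$t_0=\min\Big\{T,\ \max\big\{1,\lfloor k_0/(2r\bar m^{r-1})\rfloor\big\}\Big\}.$$

We can couple the runs under $P_S$ and $P_0$ so that they agree until $S$ is covered. Before then, $x_S$ is never played. Averaging over $S$ gives regret at least
$$\Delta\Gamma t_0/2\ge c\Gamma\min\{T,(2r)^{-r-1}\bar mQ\}.$$

**Sampling.** We have $\mathrm{KL}(P_0\|P_S)=-\frac12\log(1-\Delta^2)\le\Delta^2$. Only clients whose windows cover $S$ contribute to the divergence between transcripts. By the chain rule, its average over $S$ is at most $Np\Delta^2$. Pinsker's inequality gives
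$$\overline{\mathrm{TV}}\le\Delta\sqrt{Np}.\tag{4}$$

### C.3 The Central Model

Write $P_S=(1-\Delta)P_0+\Delta P_S^1$, where $P^1_S$ has density $1+\chi_S$. Let $\mathbb H_i$ be the law of the run in which the first $i$ records come from $P_0$ and the rest from $P_S$. Let $\mathbb H_i'$ be the same law with record $i$ drawn from $P_S^1$. Then
$$\mathbb H_{i-1}-\mathbb H_i=\Delta(\mathbb H_i'-\mathbb H_i).$$

Let $C_i$ be the event that client $i$ is polled with a window covering $S$. This event is decided before her record is read, so $\mathbb H_i(C_i)=\mathbb P_0(C_i)$. Outside $C_i$, the two laws of the output agree. For every output event $E$, privacy thus gives
$$\mathbb H_i'(E)-\mathbb H_i(E)=\mathbb H_i'(E\cap C_i)-\mathbb H_i(E\cap C_i)\le2\epsilon\,\mathbb P_0(C_i)+\delta.$$
Summing over $i$ and averaging over $S$ yields
$$\overline{\mathrm{TV}}\le2\Delta N\epsilon p+N\delta.\tag{5}$$

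### C.4 The Local Model

We first use a standard reduction to pure privacy. Let $M$ be an $(\epsilon,\delta)$-DP function of one record, and let $g$ be its output density on a fixed reference record. On any other record, clip the output density to $[e^{-\epsilon}g,e^\epsilon g]$. This removes mass at most $\delta$ and adds mass at most $\delta$. Then restore total mass one within the same band. The resulting mechanism is $(2\epsilon,0)$-DP and is within distance $\delta$ of $M$ on every input.

For a $(2\epsilon,0)$-DP mechanism, let $f(o\mid\zeta)$ be the output density on a client with signs $\zeta$. Put $\bar f=\mathbb E_0f$ and $\hat f_S=\mathbb E_0[f\chi_S]$. Under $P_S$, the output density is $\bar f+\Delta\hat f_S\ge(1-\Delta)\bar f$.

The functions $\chi_S$ are centered and orthonormal, and $|f-\bar f|\le(e^{2\epsilon}-1)\bar f\le7\epsilon\bar f$. Bessel's inequality gives
$$\sum_S\hat f_S(o)^2\le49\epsilon^2\bar f(o)^2.\tag{6}$$

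Now replace every local randomizer by its pure version. This changes the law of each run by at most $N\delta$. By (6), the divergences of one report sum over $S$ to at most
$$\sum_S\int\frac{\Delta^2\hat f_S^2}{(1-\Delta)\bar f}\le C\Delta^2\epsilon^2.$$
The chain rule and Pinsker's inequality give
$$\overline{\mathrm{TV}}\le C\Delta\epsilon\sqrt{N/k_0}+2N\delta.\tag{7}$$

### C.5 The Shuffle Model

We compare $\mathbb H_{i-1}$ with $\mathbb H_i$. They agree if client $i$ is never polled. Otherwise, condition on the server's history at the time it forms her batch $U$. Under both hybrids, this history has the same law as under $P_0$. Only the at most $pk_0$ indices covered by her window contribute to the distance.

Each later client in $U$ is independently drawn from $P^1_S$ with probability $\Delta$, and from $P_0$ otherwise. Condition on the set $J$ of those drawn from $P^1_S$. Let $U'=U\setminus J$ if $|J|\le|U|/2$, and let $U'=U$ otherwise. Put $J'=J\cap U'$. Since $\Delta\le1/7$,
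$$\mathbb E2^{|J'|}\le1+2^{-|U|}\,\mathbb E8^{|J|}\le1+\Big(\frac{1+7\Delta}2\Big)^{|U|}\le2.\tag{8}$$

In both hybrids, the rest of the run is the same randomized function of the shuffled messages of $U'$. By robustness, these messages are $(\epsilon,\delta)$-DP in record $i$ for every value of the other records. Apply the reduction of Section C.4 for each such value, at a cost of $2\delta$.

Next, integrate out the records in $U'\setminus(J'\cup\{i\})$, all of which come from $P_0$. For each value of the records in $J'$, this leaves a $(2\epsilon,0)$-DP density $f$ that does not depend on $S$.

The records in $J'$ have density at most $2^{|J'|}$ relative to their law under $P_0$. The conditional distance is therefore at most
$$2\delta+\Delta2^{|J'|}\,\mathbb E_0\int|\hat f_S|,$$
where the expectation is over those records. By Cauchy–Schwarz and (6), the sum of $\int|\hat f_S|$ over covered $S$ is at most $7\epsilon\sqrt{pk_0}$. Averaging over $S$, applying (8), and summing over $i$ gives
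$$\overline{\mathrm{TV}}\le14\Delta N\epsilon\sqrt{p/k_0}+2N\delta.\tag{9}$$

### C.6 Completing the Proofs

**Proof of Theorem 5.2.** Recall that $2N\delta\le1/50$. In (4), (5), (7), and (9), take $\Delta=\min\{1/7,cy\}$, where $y$ is respectively
$$\frac1{\sqrt{Np}},\qquad\frac1{Np\epsilon},\qquad\frac{\sqrt{k_0/N}}\epsilon,\qquad\frac{\sqrt{k_0/p}}{N\epsilon}.$$
Then (3) applies. Since $q\ge d/(2r)$, the first value is at least $(2r)^{-r}\sqrt{Q/N}$. Each of the others is at least $(2r)^{-r}\Pi_r$ for its model. The largest of the exploration, sampling, and privacy bounds is at least their average, which proves the theorem. ∎

**Proof of Corollary 5.3.** For a polynomial of degree $r$, the expectation defining $\Gamma_r$ equals $r!\,a_rh^r$. Thus $\Gamma_r>0$, and (a) follows from Theorems 5.1 and 5.2.

For (b), suppose that $\Gamma_r(\phi)=0$. Convolve $\phi$ with a smooth probability density supported in $[-\rho,\rho]$. The result has vanishing $r$-th central differences, for all small steps, at each $|b|\le1/2-\rho$. Its $r$-th derivative therefore vanishes there. Letting $\rho\to0$ shows that $\phi$ is a polynomial on $(-1/2,1/2)$, a contradiction.

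Hence $\Gamma_r>0$. In the first case of (b), $Q\ge T$. In the second, $\Pi_r\ge d^{r/2}/N\ge1$. Theorem 5.2 gives the claim. ∎

## D Proofs of Theorems 5.4 and 5.5

In this appendix, $\phi$ is $1$-Lipschitz and $Z$ is standard Gaussian. By (1), a round costs $O(1)$.

### D.1 Approximating the Utility

**Lemma D.1.** *For each $\omega>0$, there is an entire function $\phi_\omega$ such that, on $\mathbb R$,*
$$|\phi-\phi_\omega|\le C/\omega,\qquad|\phi_\omega^{(j)}|\le\omega^{j-1}\quad(j\ge1).$$
*For each $r\ge1$, there is a polynomial of degree at most $r$, with $A\le e^r$, whose welfare is within $C/\sqrt r$ of $W$ for every action and population.*

*Proof.* Let $\mathcal K$ be the probability density proportional to $(\sin(t/4)/t)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Let $\phi_\omega$ be the convolution of $\phi$ with $\omega\mathcal K(\omega\,\cdot)$. The first bound follows from the Lipschitz property. The derivative $\phi_\omega'$ is bounded by one and has exponential type at most $\omega$, so Bernstein's inequality gives the second.

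For the polynomial, take $\omega=c\sqrt r$ and the degree-$r$ Taylor polynomial of $\phi_\omega$ at zero. Its nonconstant coefficients satisfy $A\le\sum_{j\ge1}\omega^{j-1}/j!\le e^r$. By (1), the expected remainder is at most
$$\frac{\omega^r(C\sqrt{r+1})^{r+1}}{(r+1)!}\le\frac1\omega\Big(\frac{Ce\,\omega}{\sqrt{r+1}}\Big)^{r+1}\le\frac1\omega$$
when $c$ is small enough. ∎

### D.2 A Lower Bound for Long Tenure

**Lemma D.2.** *Let $m\ge d\ge C\log(2mN)$ and $k\ge16mN$. In every model,*
$$R^*_{\rm Lip}\ge cT\sqrt{\frac d{m\log(2N)}},\qquad R^*(\min\{\cdot,0\})\ge\frac{cT\sqrt{d/m}}{\log(2N)}.$$

*Proof.* **1) Actions.** For a window, let $V=\sum_tx_tx_t^\top$. Let $P_V$ be the projection onto its eigenspaces with eigenvalue at most $2m/d$. Since $\operatorname{tr}V\le m$, this projection has rank at least $d/2$. Say that the window *exposes* a unit vector $v$ if $\|P_Vv\|^2<1/4$.

Draw $k_0=16mN$ independent uniform unit vectors. By concentration on the sphere, a fixed window exposes an independent uniform vector with probability at most $e^{-cd}$. The same bound holds for the probability that two of the vectors have inner product above $1/2$ in magnitude.

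There are at most $2k_0^m$ action sequences of length at most $m$. A given sequence exposes $m$ or more actions outside itself with probability at most $(k_0e^{-cd})^m$. Our assumption on $d$ gives
$$2(k_0^2e^{-cd})^m+k_0^2e^{-cd}<1.$$
We can therefore fix $\mathcal D$ so that all pairwise inner products are at most $1/2$ in magnitude and every window exposes at most $2m$ actions.

**2) Populations.** Let $\sqrt{d/m}\le\sigma\le1$ and
$$\omega^2=C_1\sigma^2(m/d)\log(2N),$$
where $C_1\ge72$ is a large constant. Set $\theta=\sigma g$. Under $P_0$, let $g\sim\mathcal N(0,I)$. For $v\in\mathcal D$, let $P_v$ have relative density
$$1+\tfrac12\big(\cos(\omega\langle g,v\rangle)-e^{-\omega^2/2}\big).$$
This population is centered. It is admissible because
$$\mathbb E_ve^{\langle y,g\rangle}=e^{\|y\|^2/2}\Big(1+\tfrac12e^{-\omega^2/2}\big(\cos(\omega\langle y,v\rangle)-1\big)\Big)\le e^{\|y\|^2/2}.$$

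**3) Information.** Under $P_0$, given a client's rewards, $\langle g,v\rangle$ is Gaussian with variance $\tau=v^\top(I+\sigma^2V)^{-1}v\le1$. The likelihood ratio of her rewards is the conditional expectation of the density above. It is therefore within $e^{-\omega^2\tau/2}$ of one.

If her window does not expose $v$, then $\tau\ge d/(12\sigma^2m)$, and this deviation is at most $1/(8N)$. Coupling the runs one client at a time and averaging over $v$ gives
$$\overline{\mathrm{TV}}\le2mN/k_0+1/8=1/4.$$

**4) Gaps.** For $x\ne v$, the variance of $\langle g,v\rangle$ given $\langle g,x\rangle$ is at least $3/4$ under $P_0$. By the same likelihood-ratio bound, the welfare of $x$ under $P_v$ is within $\sigma e^{-3\omega^2/8}$ of $\mathbb E\phi(\sigma Z)$. Thus $v$ beats every other action by at least
$$\tfrac12\operatorname{Cov}\big(\phi(\sigma Z),\cos\omega Z\big)-\sigma e^{-3\omega^2/8}.\tag{10}$$
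As in (3), the regret is at least $T/2$ times this gap.

For the first bound, take $\sigma=1$ and $\phi(t)=(t+\omega^{-1}\cos\omega t)/2$, which is nondecreasing and $1$-Lipschitz. The covariance equals $(1-e^{-\omega^2})^2/(4\omega)$, so (10) is at least $c/\omega$.

For the second, take $\sigma=\sqrt{d/m}$ and $\phi(t)=(t-|t|)/2$. Three integrations by parts give
$$\mathbb E[|Z|\cos\omega Z]=-\sqrt{2/\pi}\,\omega^{-2}+O(\omega^{-3}).$$
For large $C_1$, (10) is then at least $c\sigma/\omega^2$. ∎

### D.3 Proof of Theorem 5.4

**1) Upper bounds for (b), and for (a) with $m<2d$.** Let $\lambda=\log d$ in (b), and let $\lambda=\max\{\log(d/m),2\log\log T\}$ in (a). Put $r=\lfloor c_1\log T/\lambda\rfloor$ for a small $c_1=c_1(\alpha)$. If $r=0$, the trivial bound $O(T)$ suffices.

Otherwise $1\le r\le\log T\le\bar m$, and we run DP-RP on the polynomial from Lemma D.1. The assumptions give $\Lambda\le2\log^3T$ and
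$$e^r(r\Lambda)^{Cr}\le e^{C'r\lambda},\qquad\Psi_r\le3e^{r\lambda}T^{1-\alpha/2}/\epsilon,$$
where $C'$ is an absolute constant. For small $c_1$, Theorem 5.1 and Lemma D.1 bound the regret by
$$O(T^{1-\alpha/4}+T/\sqrt r)=O\big(T\sqrt{\lambda/\log T}\big).$$

**2) Upper bound for (a) with $m\ge2d$.** Play the $h=m$ actions of Lemma 3.1 once, with all $N$ clients observing. A client with rewards $Y_i$ has
$$z(x)=\sum_iw_i(x)Y_i=\langle\theta_u,x\rangle+s_xZ,\qquad s_x^2\le2d/m.$$
Take $\omega^2=m\log N/(8d)$ and define
$$\psi_x=\sum_{j\ge0}\frac{(-s_x^2/2)^j}{j!}\,\phi_\omega^{(2j)}.$$
By Lemma D.1, $\psi_x$ is Lipschitz with constant $e^{s_x^2\omega^2/2}\le N^{1/8}$. Taylor expansion gives the absolutely convergent identity
$$\mathbb E\psi_x(t+s_xZ)=\sum_{j,l\ge0}\frac{(-s_x^2/2)^j(s_x^2/2)^l}{j!\,l!}\,\phi_\omega^{(2j+2l)}(t)=\phi_\omega(t).$$
By sub-Gaussian concentration, with probability at least $1-1/T$, the client average of $\psi_x(z(x))$ is within $C/\omega+CN^{-3/8}\sqrt\Lambda$ of $W(x)$ for all $x$.

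Now clip each $z(x)$ to $[-B,B]$. With probability at least $1-1/T$, this changes nothing. The averages then have sensitivity at most $2BN^{-7/8}$. Committing to the output of the exponential mechanism is centrally private and has regret
$$O\big(m+T/\omega+TN^{-3/8}\Lambda^{3/2}/\epsilon\big).$$
Since $1/\omega\ge m^{-1/2}\ge N^{-1/4}$, the term $T/\omega$ dominates, as required.

**3) Lower bounds for (b), and for (a) with $m\le d/\log^2T$.** Use the same $\lambda$, which now lies in $[2\log\log T,\log T]$. Put $r=\lceil8\log T/\lambda\rceil$. For large $T$, we have $2r\le\log T$, $d\ge3r$, and $k\ge d^r$.

With $h=1/(2\sqrt r)$, consider the nondecreasing $1$-Lipschitz utility
$$\phi(t)=\frac t2+\frac h\pi\cos\frac{\pi(t-rh)}{2h}.$$
At $t=h\sum_j\zeta_j$, the cosine equals $\prod_j\zeta_j$. Hence $\Gamma_r(\phi)\ge h/\pi$.

In (a), $2r\le e^{\lambda/2}$, so
$$(2r)^{-r-1}Q\ge e^{\lambda(r-1)/2}\ge T.$$
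In (b), $2r\le d^{1/3}$, so
$$(2r)^{-r-1}\Pi_r\ge d^{(r-2)/6}/N\ge T/N\ge1.$$
In both cases, Theorem 5.2 gives $R^*(\phi)\ge cT/\sqrt r=\Omega\big(T\sqrt{\lambda/\log T}\big)$.

**4) The remaining lower bounds.** For $m\ge2d$, apply Lemma D.2. For $d/\log^2T<m<2d$, apply it with the larger tenure $2d$. This gives $\Omega(T/\sqrt{\log T})$, which is within $O(\sqrt{\log\log T})$ of the bound in Step 1. ∎

### D.4 Proof of Theorem 5.5

The lower bound combines Lemma D.2 with Theorem 5.2 for $r=1$.

For the upper bound, we use phased elimination as in [LZJ22], except that each client applies $\phi$ before the reports are averaged. Let $h_1=\max\{2d,\lceil2m/N\rceil\}\le m$. Run phases of length $h_l=2^{l-1}h_1$ as long as $h_l\le m$, stopping at round $T$ if necessary.

Phase $l$ plays the $h_l$ actions that Lemma 3.1 gives for the active set. It uses $N_l=\lfloor Nh_l/(2m)\rfloor$ new clients. Then $N_l\ge Nh_l/(4m)$ and $\sum_lN_l\le N$.

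Estimate $W(x)$ by the client average of $\phi(\sum_iw_i(x)Y_i)$. Its bias is at most $\sqrt{2d/h_l}$, and each centered summand is $C$-sub-Gaussian. With probability at least $1-1/T$, every estimate in every phase $l$ has error at most
$$\rho_l=\rho\sqrt{m/h_l},\qquad\text{where }\rho=C\Big(\sqrt{d/m}+\sqrt{\log(kT)/N}\Big).$$

Keep the actions whose estimates are within $2\rho_l$ of the largest. On the event above, an optimal action survives, and every survivor has gap at most $4\rho_l$. The last phase has length greater than $m/2$, and after it the server plays any survivor. The expected regret is
$$O\Big(h_1+\sum_lh_l\rho_l+T\rho\Big)=O(d+m/N+T\rho)=O(T\rho).\qquad∎$$
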